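# p-voltages with Two Labels Ignore Cluster Structure on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the infinite-sample limit of the $p$-voltages algorithm with one labeled point per class. The data lie on the $d$-dimensional sphere, and their density is a fixed smooth positive function of a few coordinates, constant in the tails. We prove that as $d\to\infty$, for typical labels and every choice of $1<p\le 1+1/d$, the predictions become independent of those coordinates, whatever threshold is used. With the median threshold they reduce to the nearest-label rule. The same holds for $p=2$ in a two-cluster model. In that model the error of both methods tends to $1/2$, while the error of Iterated Laplacians of any order $m\ge C\log d$, thresholded at the median, tends to $0$.

## 1. INTRODUCTION

Laplacian Regularization [2] degenerates into spikes when labels are few and unlabeled points are many [3]. There are two classical repairs. The $p$-voltages algorithm [1, 4, 5] raises the power of the gradient from $2$ to $q=p/(p-1)$, and needs $q>d$ in dimension $d$. Iterated Laplacians [6] raise the number of derivatives from $1$ to $m$, and need $m>d/2$. Bridle and Zhu [1] argued that the first repair is suited to high-dimensional data. Yet the second won in their experiments, and they left the gap unexplained.

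Later theory supported the first repair. El Alaoui et al [7] identified the limiting energy and showed that the data density loses its influence as $q\to\infty$; see also [9]. They recommended $q=d+1$ as a choice that avoids spikes and stays most sensitive to the unlabeled data. Slepčev and Thorpe [8] proved convergence of the graph solutions for $q>d$. These results keep $d$ fixed. Mai and Couillet [10] let $d$ grow and found that unlabeled data bring little benefit, but their analysis concerns $p=2$, a fixed kernel, and a sample size proportional to $d$.

We ask whether $p$-voltages can use cluster structure in high dimension when the unlabeled data are unlimited. It is not enough to observe that the $q$-th root of the density is nearly constant. The voltages of typical points are also nearly constant, so a very small perturbation could reorder all of them.

We give three results for a model with a few informative coordinates and many noise coordinates. First, for all $q\ge d+1$, the $p$-voltage classifier asymptotically ignores the informative coordinates (Theorem 3.7). Second, in the case of two clusters, so does Laplacian Regularization with any threshold (Theorem 3.8). Third, Iterated Laplacians recover the two clusters from the same two labels (Theorem 3.9). To our knowledge, this is the first proof that the two repairs can have opposite limiting accuracy.

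## 2. BACKGROUND

Given a source $s$ and a sink $t$, the $p$-voltages of a graph minimize $\sum_{(a,b)}|v_a-v_b|^q/r_{ab}^{q-1}$ subject to $v_s=1$ and $v_t=0$. For neighborhood graphs sampled from a density $\rho$, the limiting energy is $\int|\nabla v|^q\rho^2$ [7, 8]. We take this limit as our definition.

**The data.** Fix $k\ge1$ and a smooth positive function $W$ on $\mathbb R^k$ that is constant outside a ball. For $x$ on the unit sphere $S^d\subset\mathbb R^{d+1}$, put $z(x)=\sqrt d\,(x_1,\dots,x_k)$. A data point $X$ has density proportional to $W(z(x))$. The limiting density of $z(X)$ is proportional to $W(z)e^{-|z|^2/2}$, and such densities approximate any density on $\mathbb R^k$ in $L^1$. Given $z(X)$, the remaining coordinates are uniform on a sphere.

In the **two-cluster model**, $k=1$ and $W$ is even, nonconstant and nondecreasing in $|z|$. The class of $x$ is the sign of $z(x)$, so a valley of the density separates the classes.

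**The labels.** Fix $M\ge1$. A pair $s,t$ is **admissible** if
$$|z(s)|\le M,\qquad |z(t)|\le M,\qquad |\langle s,t\rangle|\le 1/2 .$$
In the two-cluster model we also require $z(s)\ge1/M$ and $z(t)\le-1/M$. Independent draws from the two classes are admissible with probability arbitrarily close to $1$ once $M$, and then $d$, is large. All labels below are admissible.

Let $\Pi$ be the plane spanned by $s$ and $t$, let $P$ be the orthogonal projection onto $\Pi$, and let $n_0=(s-t)/|s-t|$. The nearest-label rule predicts the sign of $\langle x,n_0\rangle$.

**p-voltages.** Put $w(x)=W(z(x))^2$. For $q>d$, the $p$-voltage $v$ is the unique solution of
$$\min\Big\{\int_{S^d}|\nabla v|^q\,w\ \Big|\ v(s)=1,\ v(t)=0\Big\}.\tag{1}$$
We use the following standard facts [12, 13]. The function $v$ is continuous, and it is $C^1$ away from the labels. It obeys the comparison principle and interior Hölder estimates. Where $\nabla v\ne0$ it is smooth (analytic if $w$ is constant) and satisfies
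$$\mathcal Lv:=\Delta v+(q-2)D^2v(\nu,\nu)+b\cdot\nabla v=0,\qquad \nu=\frac{\nabla v}{|\nabla v|},\quad b=\nabla\log w.\tag{2}$$
We write
$$\alpha=\frac{q-d}{q-1},\qquad \beta=1-\alpha=\frac{d-1}{q-1},\qquad \Lambda=2M\sup_z\,(1+|z|)\,|\nabla\log W^2(z)| .$$
A unit vector $n\in\Pi$ has $|z(n)|\le2M$, and $\nabla\langle x,n\rangle=n-\langle x,n\rangle x$. Hence
$$|b|\le\Lambda\sqrt d,\qquad |b\cdot\nabla\langle x,n\rangle|\le\Lambda .\tag{3}$$

**Iterated Laplacians.** Let $\mu$ be the probability measure with density proportional to $w$. Let $\mathcal A=-(dw)^{-1}\operatorname{div}(w\nabla\,\cdot)$, a multiple of the limiting random-walk Laplacian, and let $K_r$ be the kernel of $e^{-r\mathcal A}$ with respect to $\mu$. Define
$$F_m=\mathcal A^{-m}(\delta_s-\delta_t)=\frac1{\Gamma(m)}\int_0^\infty r^{m-1}\big(K_r(s,\cdot)-K_r(t,\cdot)\big)\,dr .\tag{4}$$
For $m>d/2$, the minimizer of $\langle f,\mathcal A^mf\rangle_\mu$ with $f(s)=1$ and $f(t)=0$ is an increasing affine function of $F_m$.

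The function $F_1$ is the potential of a current from $s$ to $t$, as in Poisson learning [11]. On a finite graph, the Laplacian Regularization solution is an increasing affine function of that potential. We therefore use $F_1$ as its limiting score.

Constants $c,C$ depend only on $k,W,M$ unless we call them absolute, and $d$ is large.

## 3. THEORETICAL RESULTS

We first name the behavior that we will establish.

**DEFINITION 3.1.** *A sequence of scores $f_d:S^d\to\mathbb R$ is **blind** if the following hold as $d\to\infty$.*

*(a) Uniformly over thresholds $a$ and Borel sets $E\subset\mathbb R^k$,*
$$\Pr\big(f_d(X)>a,\ z(X)\in E\big)-\Pr\big(f_d(X)>a\big)\Pr\big(z(X)\in E\big)\to0 .$$

*(b) Thresholding at a median of $f_d(X)$ agrees with the nearest-label rule with probability tending to $1$.*

In the two-cluster model, (a) says that even the best threshold has error tending to $1/2$. Let $Y=\sqrt d\,PX$.

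**LEMMA 3.2.** *Suppose that $G_d(f_d(X))-U_d(Y)\to0$ in probability, where $G_d$ is strictly increasing and $U_d(y)$ has the sign of $\langle y,n_0\rangle$. Suppose also that for each $K$ there is $c_K>0$ such that $\partial_{n_0}U_d\ge c_K$ on $\{|y|\le K\}$ for all large $d$. Then $f_d$ is blind.*

PROOF. A two-dimensional marginal of the uniform law on $S^{d-k}$, scaled by $\sqrt d$, has density proportional to $(1-|y|^2/d)_+^{(d-k-3)/2}$. It converges in total variation to the standard Gaussian. Given $z(X)=z$, the vector $Y$ is the image of such a marginal under an affine map within $o(1)$ of a linear isometry, uniformly for bounded $z$. Since $z(X)$ is tight, the law of $(z(X),Y)$ is within $o(1)$ in total variation of a product law with a Gaussian second factor.

Inside $\{|y|\le K\}$, the set $\{|U_d-a|\le\eta\}$ meets each line parallel to $n_0$ in length at most $2\eta/c_K$. Thus
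$$\lim_{\eta\to0}\ \limsup_{d\to\infty}\ \sup_a\ \Pr(|U_d(Y)-a|\le\eta)=0 .$$
So, uniformly in $a$, both $\{f_d(X)>a\}$ and $\{f_d(X)\ge a\}$ differ from $\{U_d(Y)>G_d(a)\}$ by events of probability $o(1)$. This gives (a).

If $a$ is a median, the last event has probability $1/2+o(1)$. So does $\{U_d(Y)>0\}$, and the two events are nested. This gives (b). $\square$

### 3.1 p-Voltage Solutions Are Blind

The proof takes two forms, depending on the size of $\alpha$.

#### 3.1.1 Exponents Far From the Dimension

Let $v_0$ solve (1) with $w\equiv1$. By uniqueness, $v_0(x)=V(Px)$ for a function $V$ on the closed unit disc of $\Pi$. For antipodal labels $\pm n$, the solution is an affine function of
$$Z_n=-\zeta(\operatorname{dist}(\cdot,n)),\qquad \zeta(r)=\int_0^r(\sin a)^{-\beta}\,da\le\pi/\alpha .$$

We need a lower bound on $\nabla v_0$ that does not deteriorate as $d$ or $q$ grows. We obtain it by counting sign changes against the $Z_n$. This planar device is classical; see Alessandrini [14] and Savin [15].

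**LEMMA 3.3.** *Let $q>d\ge3$. Then $\nabla v_0\neq0$ away from the labels. For each $x\notin\Pi$ there are a unit vector $n\in\Pi$ and a number $\lambda$ such that, with $r=\operatorname{dist}(x,n)$,*
$$\nabla V(Px)=\lambda\,(\sin r)^{-1-\beta}\,n,\qquad \langle n,n_0\rangle\ge\tfrac12,\qquad \lambda\ge c\,\alpha^2 ,\tag{5}$$
*where $c>0$ is absolute.*

PROOF. Let $y=Px$, and assume for now that $\nabla V(y)\ne0$. The first equation in (5) then defines $n$ and $\lambda>0$. Regard $Z_n$ as a function on the disc, and choose a constant so that $F=V-\lambda Z_n-\text{const}$ vanishes at $y$. Its gradient also vanishes there.

*Step 1: four sign changes.* Suppose that $F$ vanished near $y$. Both solutions are analytic wherever their gradients agree and are nonzero, so $F$ would vanish identically by continuation. That would force $t=-s$, which is not admissible.

Near $y$, the function $F$ solves a linear elliptic equation in two variables with no zeroth-order term. Its lowest Taylor term has degree at least $2$ and is harmonic after a linear change of variables. Hence there are four short segments starting at $y$ on which $F$ has the signs $+,-,+,-$ in cyclic order.

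*Step 2: the components.* Every component of $\{F>0\}$ contains $s$ or $-n$. To see this, let $\psi$ equal $F$ on the component and $0$ elsewhere, lifted to the sphere. Test the equations of $v_0$ and $\lambda Z_n$ with $\psi$ and subtract. Strict monotonicity of $\xi\mapsto|\xi|^{q-2}\xi$ gives
$$0<I_1\big(\psi(s)-\psi(t)\big)+I_2\big(\psi(-n)-\psi(n)\big),$$
where $I_1,I_2>0$ are the two total currents. Since $\psi\ge0$, the claim follows. Likewise, every component of $\{F<0\}$ contains $t$ or $n$. All four of these points lie on the boundary circle.

If the two positive segments were in one component, some Jordan curve in the open disc, with $F\ge0$ on it, would enclose a negative component. That component could not reach the circle. So the positive segments lie in two different components, one containing $s$ and the other $-n$. In the same way, the negative segments lead to $t$ and to $n$.

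*Step 3: the direction.* The path from $s$ through $y$ to $-n$ separates the two negative components. So $\{s,-n\}$ separates $t$ from $n$ on the circle. Place $s$ at angle $0$ and $t$ at an angle in $(0,\pi)$. Separation forces $-n$ to lie between $t$ and $-s$. Thus $n=a_1s-a_2t$ with $a_1,a_2>0$, and
$$\langle n,n_0\rangle=(a_1+a_2)\,|s-t|/2\ge1/2 .$$

*Step 4: the magnitude.* From $F(-n)>0>F(n)$ we get
$$\lambda\,\zeta(\pi)>v_0(n)-v_0(-n).\tag{6}$$
By symmetry $v_0=1/2$ on the equator $\{\langle x,n_0\rangle=0\}$. By comparison $v_0\ge1/2$ on the hemisphere containing $s$, and $v_0(-n)\le1/2$.

The geodesic from $s$ to $n$ stays at distance at least $\pi/6$ from the equator. Comparison with $Z_s$ on $B(s,\pi/6)$ gives $v_0-1/2\ge\alpha/24$ on $B(s,\pi/12)$.

Now suppose that $v_0-1/2\ge a$ on $B(x',\pi/12)$, where $x'$ is on the geodesic. Compare the supersolution $v_0$ with $Z_{x'}$ on the annulus with radii $\pi/12$ and $\pi/6$, where $1\le\zeta'\le4$. This gives $v_0-1/2\ge a/8$ on $B(x',\pi/8)$. At most $24$ such steps reach $n$. So $v_0(n)-1/2\ge c\alpha$, and (6) gives $\lambda\ge c\alpha^2$.

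We have shown that $|\nabla v_0|=\lambda(\sin r)^{-\beta}\ge c\alpha^2$ at all noncritical points off $\Pi$. By continuity, the bound holds at all noncritical points. These therefore form a nonempty open and closed subset of the connected set $S^d\setminus\{s,t\}$. $\square$

**THEOREM 3.4.** *For $q>d\ge3$, with an absolute constant $C$,*
$$\sup|v-v_0|\le C\Lambda\,\alpha^{-2}\beta\,d^{-(1+\beta)/2}.$$
*Thresholding $v$ at $1/2$ agrees with the nearest-label rule at every $x$ with*
$$\sqrt d\,|\langle x,n_0\rangle|>C\Lambda\,\alpha^{-4}\beta\,d^{-\beta/2}.\tag{7}$$

PROOF. We have $\mathcal Lv_0=b\cdot\nabla v_0$. By (3) and (5),
$$\frac{|\mathcal Lv_0|}{|\nabla v_0|^2}\le\frac{\Lambda\min(1,\sqrt d\sin r)}{\lambda(\sin r)^{\alpha}}\le\frac{\Lambda\, d^{\alpha/2}}{c\,\alpha^2},$$
where we used $\min(1,a)\le a^\alpha$. The bound extends by continuity to the unlabeled points of $\Pi$.

Apply Lemma A.1 from the appendix with the constant $\kappa=\Lambda d^{\alpha/2}/(c\alpha^2(q-1))$. It gives $|v-v_0|\le\min(1,e^\kappa-1)\le2\kappa$. This is the first claim, because $1/(q-1)=\beta/(d-1)$. The second follows because $V=1/2$ on the line $\langle y,n_0\rangle=0$ and $\partial_{n_0}V\ge c\alpha^2/2$. $\square$

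#### 3.1.2 Exponents Close to the Dimension

Theorem 3.4 says nothing at $q=d+1$. There we will control the ordering of the voltages instead of their values. Throughout this subsection,
$$1/d\le\alpha\le d^{-1/20},\qquad \varepsilon:=\alpha+d^{-1/2}.$$
In particular $q-d\le2\alpha d$.

We send the labels to the two ends of the cylinder $\mathbb R\times S^{d-1}$, whose coordinates are $(\tau,\theta)$. Let $2\gamma\in[\pi/3,2\pi/3]$ be the angle between $s$ and $t$. In an orthonormal basis starting with $n_0$ and $(s+t)/|s+t|$, set
$$x=\frac1T\Big(\sinh\tau,\ \frac{\cos\gamma\cosh\tau+\theta_1}{\sin\gamma},\ \theta_2,\dots,\theta_d\Big),\qquad T=\frac{\cosh\tau+\theta_1\cos\gamma}{\sin\gamma}.$$
The spherical metric becomes $T^{-2}(d\tau^2+d\theta^2)$, and
$$1-\langle x,s\rangle=\frac{e^{-\tau}\sin\gamma}{T},\qquad 1-\langle x,t\rangle=\frac{e^{\tau}\sin\gamma}{T}.\tag{8}$$
In terms of spherical gradients, (8) gives
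$$\partial_\tau=\frac{e^\tau\nabla\langle x,s\rangle-e^{-\tau}\nabla\langle x,t\rangle}{2T\sin\gamma}.$$

In the next two lemmas, gradients and distances are those of the cylinder. The energy is $\int|\nabla v|^q\,wT^{q-d}$, so $v$ satisfies (2) with drift
$$\hat b=\nabla\log w+(q-d)\nabla\log T .$$
The ratio $\mathcal Lh/|\nabla h|^2$ is the same in both metrics, so Lemma A.1 can be applied in either.

Since $T\sin\gamma\ge(\cosh\tau)/8$, the gradient and Hessian of $\log T$ are bounded by an absolute constant. Using (3) for the first two bounds below, we also have
$$|\nabla\log w|\le\frac{C\sqrt d}{\cosh\tau},\qquad|\partial_\tau\log w|\le C,\qquad|\partial_\tau\log T-\tanh\tau|\le\frac C{\cosh\tau}.\tag{9}$$

Let $g:\mathbb R\to(0,1)$ be the increasing bijection with $g'$ proportional to $\cosh^{-\alpha}$. Define
$$u=g^{-1}(v),\qquad f=u-\tau .$$

**LEMMA 3.5.** *We have $|f|\le C_0\,\varepsilon/\alpha$. For each fixed $d$ and $q$, the function $f$ is uniformly continuous on the cylinder.*

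PROOF. Let $h=g(\tau)$. Since $(q-1)g''=-(q-d)g'\tanh\tau$, the bounds (9) give
$$|\mathcal Lh|\le Cg'(\tau)\,(\sqrt d+q-d)/\cosh\tau .$$
So Lemma A.1 applies with $\int\kappa\le C\varepsilon$. In particular $0<v<1$, and $\log\frac v{1-v}$ is within $C\varepsilon$ of $\log\frac h{1-h}$.

For $\tau\ge0$ we have $\int_\tau^\infty\cosh^{-\alpha}\le(2/\alpha)\cosh^{-\alpha}\tau$. Together with symmetry, this shows that $\log\frac g{1-g}$ has derivative at least $\alpha/2$ everywhere. The bound on $f$ follows.

For $\tau_0\ge0$, consider the slab $|\tau-\tau_0|\le2$. On it, the solution $(1-v)/(1-g(\tau_0))$ and the suitably normalized weight are bounded above and below, independently of $\tau_0$. The interior Hölder estimate is therefore uniform in $\tau_0$. For $\tau_0\le0$, use $v/g(\tau_0)$. Thus $\log\frac v{1-v}$ is uniformly continuous, and so are $u$ and $f$. $\square$

We now improve this crude bound to a small Lipschitz constant. We use the two-point maximum principle of Ishii and Lions [16], in the geometric form of Andrews and Clutterbuck [17]. As in Eberle's work [18], concavity of the modulus absorbs the drift at short distances. At longer distances, the curvature of $S^{d-1}$ helps across the cylinder and the large coefficient $q-2$ helps along it.

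**LEMMA 3.6.** *For large $d$, the function $f$ is $C\sqrt\varepsilon$-Lipschitz on the cylinder.*

PROOF. *Step 1: the modulus.* Write $\ell_1=\min(\ell,1)$ and $R=2C_0\sqrt\varepsilon/\alpha$. For a constant $K$ fixed below, define $\omega$ on $[0,R]$ by $\omega(0)=0$, $\omega'(R)=\sqrt\varepsilon$ and
$$-\omega''=K\,B(\ell),\qquad B(\ell):=\frac{\sqrt d\,\omega'}{1+d\ell^2}+\frac{1+\alpha d\ell_1}{1+d\ell_1^2}.\tag{10}$$
Extend $\omega$ by a constant beyond $R$. The coefficient of $\omega'$ in $B$ has integral at most $\pi/2$. The second term of $B$ is at most $2\alpha$ for $\ell\ge1$. Gronwall's inequality gives
$$\sqrt\varepsilon\le\omega'\le C_K\big(\sqrt\varepsilon+d^{-1/2}+\alpha\log d+\alpha R\big)\le C_K'\sqrt\varepsilon$$
on $[0,R]$. For large $d$ this is at most $1/2$. It suffices to prove
$$f(x)-f(y)\le\omega(\operatorname{dist}(x,y))\quad\text{for all }x,y.$$

*Step 2: a contact pair.* Suppose that this fails. For small $\eta>0$, maximize
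$$f(x)-f(y)-\omega(\ell)-\eta\sqrt{1+\tau(x)^2},\qquad \ell=\operatorname{dist}(x,y).$$
The maximum is attained, and it is bounded below by a positive number as $\eta\to0$. By Lemma 3.5, $\ell$ stays away from $0$. Also $\ell<R$, because $\omega(R)\ge2\sup|f|$.

Let $\phi$ be the angle between $\theta(x)$ and $\theta(y)$. We have $\phi<\pi$, since at $\phi=\pi$ the distance has a concave corner, which no differentiable function touches from below. Put $\sigma=\phi/\ell$. Identify the two tangent spaces by parallel transport, and let $\mathbf e$ be the unit tangent of the geodesic from $y$ to $x$.

The first-order conditions give
$$\nabla u(y)=\xi:=\partial_\tau+\omega'\mathbf e,\qquad \nabla u(x)=\xi+O(\eta).$$
Since $1/2\le|\xi|\le3/2$, the function $u$ is smooth near both points. Put $\nu=\xi/|\xi|$, and let $\perp$ denote the component orthogonal to $\mathbf e$. Then $|\nu^\perp|\le2\sigma$. The component of $\xi$ tangent to $S^{d-1}$ has length $\omega'\sigma$.

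The inequalities below hold up to $O(\eta)$ for fixed $d,q$. We omit these terms, since the final contradiction has a margin independent of $\eta$.

*Step 3: second variations.* Move $x$ and $y$ along geodesics with velocities $\mathbf a$ and $\mathbf a'$. The cylinder has nonnegative curvature, so
$$D^2u(x)(\mathbf a,\mathbf a)-D^2u(y)(\mathbf a',\mathbf a')\le\omega''\langle\mathbf a-\mathbf a',\mathbf e\rangle^2+\frac{\omega'}{\ell}\,|(\mathbf a-\mathbf a')^\perp|^2 .\tag{11}$$
There are $d-2$ orthonormal directions tangent to $S^{d-1}$ and orthogonal to $\mathbf e$. For $\mathbf a=\mathbf a'$ in such a direction, the second derivative of $\ell$ is $-2\sigma\tan(\phi/2)\le-\ell\sigma^2$. Add these directions, the choice $\mathbf a=-\mathbf a'=\mathbf e$, and the choice $\mathbf a=\mathbf a'$ in the one remaining direction. We obtain
$$\Delta u(x)-\Delta u(y)\le4\omega''-(d-2)\,\omega'\ell\sigma^2 .\tag{12}$$

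Let $\nu_x=\nu+O(\eta)$ be the direction of $\nabla u(x)$, and put
$$N=D^2u(x)(\nu_x,\nu_x)-D^2u(y)(\nu,\nu).$$
Taking $\mathbf a=\nu_x$ and $\mathbf a'=\pm\nu$ in (11) gives
$$N\le0,\qquad N\le4\omega''\langle\nu,\mathbf e\rangle^2+16\,\omega'\sigma^2/\ell .$$
By the first bound, $(q-2)N\le(d-2)\ell_1^2N/32$. Insert the second bound and add (12). The quantity $Q=\Delta u(x)-\Delta u(y)+(q-2)N$ then satisfies
$$Q\le-|\omega''|\,S-\frac d4\,\omega'\ell\sigma^2,\qquad S:=4+\frac{d-2}{8}\,\ell_1^2\langle\nu,\mathbf e\rangle^2 .\tag{13}$$

*Step 4: the equation.* Substituting $v=g(u)$ into (2) gives
$$\Delta u+(q-2)D^2u(\nu,\nu)=(q-d)\,|\nabla u|^2\tanh u-\hat b\cdot\nabla u .$$
Since $f(x)>f(y)$, we have $u(x)-u(y)\ge-\ell$. Hence $\tanh u(x)-\tanh u(y)\ge-2\ell_1$. The values of $\xi\cdot\nabla\log T$ at the two points differ by at most $C\ell_1$. By (9), $|\xi\cdot\nabla\log w|\le C(1+\sqrt d\,\omega'\sigma)$ at each point. Therefore
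$$Q\ge-C\big(1+\alpha d\ell_1+\sqrt d\,\omega'\sigma\big).$$
Next, $C\sqrt d\,\sigma\le d\ell\sigma^2/8+C'\min(\sqrt d,1/\ell)$. Combining these with (13),
$$|\omega''|\,S+\frac d8\,\omega'\ell\sigma^2\le C_1\Big(1+\alpha d\ell_1+\omega'\min(\sqrt d,1/\ell)\Big),\tag{14}$$
where $C_1$ does not depend on $K$.

*Step 5: the contradiction.* We claim that $S\ge c(1+d\ell_1^2)$.

If $\sigma\le1/4$, then $\langle\nu,\mathbf e\rangle^2\ge3/4$ and the claim is immediate.

If $\sigma>1/4$, use $\omega'\ge\sqrt\varepsilon$. For large $d$ this gives $1\le\sqrt d\,\omega'$ and $C_1\alpha\le\omega'/256$. So (14) forces $\ell\le512\,C_1/\sqrt d$, and the claim follows from $S\ge4$.

Now divide (14) by $S$. When $\ell>1$, also use $\omega'/\ell\le1$. We find $|\omega''|\le C_2B(\ell)$, with $C_2$ independent of $K$. Since $B\ge1/(1+d)$, the choice $K=C_2+1$ contradicts (10). $\square$

The two ranges of $\alpha$ together give our main result.

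**THEOREM 3.7.** *Fix $k$, $W$ and $M$. For every sequence of admissible labels and every sequence of exponents $1<p_d\le1+1/d$, the $p$-voltages (1) are blind. In the two-cluster model, their error under the best threshold tends to $1/2$.*

PROOF. The condition on $p_d$ is equivalent to $q\ge d+1$, and so to $\alpha\ge1/d$. Split the sequence into two subsequences.

Suppose that $\alpha>d^{-1/20}$. Apply Lemma 3.2 with
$$G_d(a)=\sqrt d\,(a-\tfrac12)/\alpha^2,\qquad U_d(y)=G_d\big(V(y/\sqrt d)\big).$$
Lemma 3.3 gives $\partial_{n_0}U_d\ge c$. Theorem 3.4 gives
$$|G_d(v(X))-U_d(Y)|\le C\alpha^{-4}\beta\, d^{-\beta/2}.$$
This is $O(1/\log d)$ when $\alpha\ge1/2$, and $O(d^{1/5-1/4})$ when $\alpha<1/2$.

Suppose instead that $\alpha\le d^{-1/20}$. Let $\Sigma$ be the span of $s$, $t$ and the first $k$ coordinate axes, and fix $x_*\in S^d$ orthogonal to $\Sigma$. Both $v$ and $\tau$ are invariant under the orthogonal maps that fix $\Sigma$ pointwise, and hence so is $f$.

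Let the projection of $x$ onto $\Sigma$ have length $r\le1/2$. One such map moves $x$ to spherical distance $\arcsin r$ from $x_*$. By (8), $T\le2$ along the connecting arc. Lemma 3.6 then gives $|f(x)-f(x_*)|\le C\sqrt\varepsilon\,r$. Also by (8), $\tau(x)=\langle x,s-t\rangle/2+O(r^2)$.

For the random point $X$, the variable $\sqrt d\,r$ is tight. Hence
$$\sqrt d\,\big(g^{-1}(v(X))-f(x_*)\big)-\tfrac12\langle Y,s-t\rangle\to0$$
in probability, and Lemma 3.2 applies again. $\square$

### 3.2 Laplacian Regularization Is Blind

One might hope to keep $p=2$ and correct its flatness by shifting the threshold, as class mass normalization does [2]. This fails too. A diffusion started at a label forgets its cluster before it reaches a typical point.

**THEOREM 3.8.** *In the two-cluster model, for every sequence of admissible labels, $F_1$ is blind.*

PROOF. Write $x=(\tanh(y/\sqrt d),\ \theta/\cosh(y/\sqrt d))$ with $y\in\mathbb R$ and $\theta\in S^{d-1}$. The Dirichlet energy is proportional to
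$$\int\big(|\partial_y\psi|^2+d^{-1}|\nabla_\theta\psi|^2\big)\,d\mu_1(y)\,d\theta,\qquad d\mu_1\propto w\cosh^{2-d}(y/\sqrt d)\,dy ,$$
where $\mu_1$ and $d\theta$ are probability measures. The law of $X$ has uniformly bounded density with respect to their product.

The generator of this product form is $\cosh^{-2}(y/\sqrt d)\,\mathcal A$. Let $k_r$ and $j_r$ be the heat kernels of its two factors. Testing against $\mathcal A\psi$ for smooth $\psi$ shows that, up to an increasing affine map, $F_1$ equals
$$\int_0^\infty\big(k_r(y_s,y)j_r(\theta_s,\theta)-k_r(y_t,y)j_r(\theta_t,\theta)\big)\,dr=H(\langle\theta,\theta_s\rangle)-H(\langle\theta,\theta_t\rangle)+E_s-E_t .$$
Here $H=\int_0^\infty(j_r-1)\,dr$ is the Green function of $S^{d-1}$, and
$$E_s=\int_0^\infty\big(k_r(y_s,y)-1\big)\,j_r(\theta_s,\theta)\,dr ,$$
with $E_t$ defined in the same way.

The measure $\mu_1$ is a bounded perturbation of a log-concave law on $\mathbb R$ with bounded variance. So its spectral gap is at least $c$ [19]. Its density is bounded below on bounded intervals, so $\psi(y_s)^2\le C\int(\psi^2+\psi'^2)\,d\mu_1$. This gives $\|k_1(y_s,\cdot)\|_2\le C$, and then $\|k_r(y_s,\cdot)-1\|_1\le Ce^{-cr}$ for all $r$.

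Under $j_r(\theta_s,\cdot)$, the variable $\langle\theta,\theta_s\rangle$ has mean $e^{-r(d-1)/d}$ and second moment $1/d+(1-1/d)e^{-2r}$. It therefore concentrates at $e^{-r}$. Let $\Omega=\{\langle\theta,\theta_s\rangle\le d^{-1/4}\}$. This set has uniform measure tending to $1$, but its $j_r(\theta_s,\cdot)$-measure tends to $0$ for each fixed $r$. By dominated convergence, $\int_{\mathbb R\times\Omega}|E_s|\,d\mu_1d\theta\to0$. Thus $E_s(X)\to0$ in probability, and likewise $E_t(X)\to0$.

Finally, let $\varrho$ be the density of one coordinate on $S^{d-1}$. Integrating the equation of $H$ once gives
$$H'(a)=\frac{d\int_{-1}^a\varrho}{(1-a^2)\varrho(a)} .$$
So $H'(a/\sqrt d)/\sqrt d$ converges locally uniformly to the positive function $e^{a^2/2}\int_{-\infty}^ae^{-r^2/2}dr$. Also $\sqrt d\,\langle\theta(X),\theta_s\rangle-\langle Y,s\rangle\to0$ in probability, and likewise for $t$. Lemma 3.2 applies with
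$$U_d(Y)=H(\langle Y,s\rangle/\sqrt d)-H(\langle Y,t\rangle/\sqrt d).\qquad\square$$

### 3.3 Iterated Laplacian Solutions Find the Clusters

The factor $r^{m-1}$ in (4) moves the weight to late times. At those times the noise has decayed further than the cluster signal.

**THEOREM 3.9.** *In the two-cluster model there is a constant $C$ with the following property. For every sequence of admissible labels and of orders $m_d\ge C\log d$, thresholding $F_{m_d}$ at its median has error tending to $0$. In particular this holds for all orders $m_d>d/2$.*

PROOF. We first bound the mixing time by the standard hypercontractive argument. Let $P_r=e^{-r\mathcal A}$. On the sphere of radius $\sqrt d$, this semigroup has Bakry–Émery curvature at least $-K$ for a constant $K>0$. Wang's Harnack inequality [20] then states that
$$(P_1\psi(x))^2\le P_1(\psi^2)(y)\,\exp\Big(\frac{K\operatorname{dist}(x,y)^2}{1-e^{-2K}}\Big).$$
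Integrating over $y$ gives $\|K_1(x,\cdot)\|_2\le e^{Cd}$. Interpolation with $\|K_1(x,\cdot)\|_1=1$ gives $\|K_1(x,\cdot)\|_{1+1/d}\le C$.

By the logarithmic Sobolev inequality (15) of the appendix and Gross's theorem [19], $P_r$ is a contraction from $L^{1+1/d}$ to $L^2$ once $r\ge C\log d$. So $\|K_{r_0}(x,\cdot)\|_2\le C$ for some $r_0\le C\log d$.

Take $\lambda_d,\lambda_*,\varphi_d,\varphi$ from Lemma A.2. Put $a_d=\varphi_d(z(s))-\varphi_d(z(t))$. Admissibility gives $c\le a_d\le C$. Consider the remainder
$$Q_r=K_r(s,\cdot)-K_r(t,\cdot)-a_de^{-\lambda_dr}\varphi_d .$$
Its $L^1$ norm is at most $C$ for all $r$. For $r\ge r_0$, its $L^2$ norm is at most $Ce^{-\lambda_*(r-r_0)}$. Hence $\|Q_r\|_1\le Cd^{C}e^{-\lambda_*r}$ for all $r$, and (4) gives
$$\big\|\lambda_d^{\,m}F_m-a_d\varphi_d\big\|_{L^1(\mu)}\le Cd^{C}(\lambda_d/\lambda_*)^m .$$
The right side tends to $0$ when $m$ is at least a large multiple of $\log d$.

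The law of $X$ is comparable to $\mu$, so $\lambda_d^{\,m}F_m(X)/a_d-\varphi(z(X))\to0$ in probability. The function $\varphi$ is continuous, odd, and has the sign of $z$. The medians of the rescaled score therefore tend to $0$, and the prediction equals the sign of $z(X)$ with probability tending to $1$. $\square$

## 4. EXAMPLES

### 4.1 A Deep Valley

In the two-cluster model, let $\log W=-D\chi$. Here $\chi$ is a fixed smooth bump, nonincreasing in $|z|$, equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge1$. The density drops by the factor $e^{D}$ between the clusters. Table 1 holds for every fixed $D>0$.

| Method | Threshold | Limiting error |
|---|---|---|
| Laplacian Regularization | best possible | $1/2$ |
| $p$-voltages, any $1<p\le1+1/d$ | best possible | $1/2$ |
| Iterated Laplacians, any $m\ge C\log d$ | median | $0$ |

Table 1: Error as $d\to\infty$ with one label per class

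Theorem 3.4 has absolute constants, so it also allows the valley to deepen with $d$. Take $q=1.1d$ and $D=d^{0.45}$. Then $\Lambda=O(d^{0.45})$ and $\beta/2\to5/11$, so the right side of (7) tends to $0$. The data density remains bounded by a constant times the uniform density. Thus the $p$-voltage classifier still agrees with the nearest-label rule on almost all of the data, across a density ratio of $\exp(d^{0.45})$.

### 4.2 The Benchmarks

The two largest gaps in favor of Iterated Laplacians in [1] occur on the 241-dimensional Gaussian mixtures. There $p$-voltages had errors of 33.7% and 29.9%, against 19.4% and 13.2%. Our results suggest a mechanism for this, but they do not cover those experiments, which used finite samples, 100 labels and $q\le128$.

## 5. CONCLUSION

In our model, removing the spikes does not make $p$-voltages semi-supervised. For every $q\ge d+1$, unlimited unlabeled data leave the two-label classifier at chance as $d\to\infty$, while Iterated Laplacians separate the same two clusters. We have not treated exponents $q<d+1$ other than $q=2$, larger numbers of labels, or finite samples. We conjecture that the potential of a unit current is blind in this model for every $p$.

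## APPENDIX

## A. SUPPORTING RESULTS

The first lemma turns an approximate solution into bounds on the $p$-voltage.

**LEMMA A.1.** *Let $h$ be continuous on $S^d$ with $h(t)=0$ and $h(s)=1$. Away from the labels, suppose that $h$ is smooth, $0<h<1$, $\nabla h\ne0$, and*
$$|\mathcal Lh|\le(q-1)\,\kappa(h)\,|\nabla h|^2 ,$$
*where $\kappa\ge0$ is continuous on $(0,1)$ and $I=\int_0^1\kappa$ is finite. Then $v/h$ and $(1-v)/(1-h)$ lie in $[e^{-I},e^{I}]$.*

PROOF. Let $g_\pm$ solve $g_\pm''=\mp\kappa g_\pm'$ with $g_\pm(0)=0$ and $g_\pm(1)=1$. Then $e^{-I}\le g_\pm'\le e^{I}$. We have
$$\mathcal L\big(g_\pm(h)\big)=g_\pm'\,\mathcal Lh+(q-1)\,g_\pm''\,|\nabla h|^2 .$$
So $g_+(h)$ is a supersolution and $g_-(h)$ is a subsolution. Both agree with $v$ at the labels. The comparison principle gives $g_-(h)\le v\le g_+(h)$. $\square$

For the spectrum, recall that the uniform measure on $S^d$ satisfies $\operatorname{Ent}(\psi^2)\le(2/d)\int|\nabla\psi|^2$. By the Holley–Stroock lemma [19], reweighting by $w$ multiplies the constant by at most $\sup w/\inf w$. Thus
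$$\operatorname{Ent}_\mu(\psi^2)\le C\,\langle\psi,\mathcal A\psi\rangle_\mu .\tag{15}$$

**LEMMA A.2.** *In the two-cluster model there are constants $0<\lambda_\infty<\lambda_*$ with the following properties for large $d$. The smallest nonzero eigenvalue $\lambda_d$ of $\mathcal A$ is simple and tends to $\lambda_\infty$. All other nonzero eigenvalues exceed $\lambda_*$. The normalized eigenfunction $\varphi_d$ depends only on $z$. With a suitable sign, it converges locally uniformly to a continuous odd function $\varphi$ that is positive for $z>0$.*

PROOF. The operator $\mathcal A$ preserves the functions of $z$ and their orthogonal complement. On the complement, the Poincaré inequality on each sphere $\{z=\text{const}\}$ gives $\mathcal A\ge(d-1)/d$.

On functions of $z$, the form of $\mathcal A$ is $\int(1-z^2/d)\,\psi'^2\,d\mu$. The density of $z$ under $\mu$ converges locally uniformly to that of $\mu_\infty\propto W^2e^{-z^2/2}dz$.

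Normalized functions with bounded form are equicontinuous on compact intervals. By (15), their squares are uniformly integrable. So subsequences converge locally uniformly and inner products are preserved in the limit. By the min–max principle, the eigenvalues converge to those of the form $\int\psi'^2d\mu_\infty$. Compactness gives the lower bounds, and compactly supported test functions give the upper bounds.

By Sturm–Liouville theory, the limiting eigenvalues $0<\lambda_\infty<\lambda_\infty'<\cdots$ are simple. The eigenfunction $\varphi$ of $\lambda_\infty$ has exactly one zero, and it is odd because $W$ is even. Simplicity gives the convergence of the eigenfunctions.

Since $W$ is nonconstant and nondecreasing in $|z|$, we have $\int z^2d\mu_\infty>1$. The test function $z$ therefore shows that $\lambda_\infty<1$. Any $\lambda_*$ strictly between $\lambda_\infty$ and $\min(1,\lambda_\infty')$ has the required property. $\square$
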